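\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{{\boldsymbol #1}}
\newcommand{\x}{\vect{x}}
\newcommand{\y}{\vect{y}}
\newcommand{\intg}[1]{\ensuremath{[\![#1]\!]}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\dH}{\dist_{\mathrm{H}}}
\newcommand{\dI}{\dist_{\mathrm{I}}}
\newcommand{\dL}{\dist_{\mathrm{Lev}}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\begin{document}
\title{Edit Distance Enumerators for Number-Theoretic Codes up to a Small Linear Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identity of Nozaki expresses the distance enumerator of a code defined by congruences through exponential sums over the whole space.
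For the insdel and Levenshtein distances, these sums were left undetermined.
We prove that all the nontrivial sums are exponentially small in the distance, relative to the trivial one, up to a small constant fraction of the code length.
The congruences must satisfy a locality and a sensitivity condition, which hold for the Varshamov-Tenengolts (VT), shifted VT, and Tenengolts codes.
For binary VT-type codes whose modulus exceeds the length by at most a constant factor, we determine every coefficient in this range asymptotically, relative to a random code of the same density.
For the VT codes and the Levenshtein distance, the ratio tends to $1/4$ at distance two and to $1$ at all larger distances in the range.
We also find the asymptotic average list sizes of the VT codes under two insertions or two deletions.
\end{abstract}

\section{Introduction}
Many codes for insertion and deletion errors are solution sets of congruences \cite{vt,lev,ten,svt}.
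The distance enumerator of such a code counts the pairs of codewords at each distance, and so measures how often codewords become confusable beyond the guaranteed correction radius.
For these errors, the relevant distances are the insdel and Levenshtein distances, which we call the edit distances.

Bibak and Milenkovic \cite{bm}, Sakurai \cite{sak}, and Nozaki \cite{noz1} computed weight enumerators of number-theoretic codes by exponential sums.
Nozaki \cite{noz2} then proved an identity for the distance enumerators of the simultaneous congruence (SC) codes.
It holds for every distance, but it yields the enumerator only when certain sums over all pairs of words are known.
For the Hamming distance and linear congruences, these sums factor over the coordinates.
That factorization is unavailable for the edit distances, and \cite{noz2} leaves other codes and other distances as future work.

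For the whole space, Cullina and Kiyavash \cite{ck} counted asymptotically the pairs of words within a fixed insdel distance, and Bar-Lev, Etzion, and Yaakobi \cite{bey} found the exact average ball size for one deletion and one insertion.
The closest result on codes that we know is due to Banerjee, Con, Wachter-Zeh, and Yaakobi \cite{bcwy}, and concerns insdel distance four.
They showed that the average list size of a Varshamov-Tenengolts (VT) code of length $n$ is less than $(n+12)/4$ under two insertions.
Under two deletions, they showed that its mean over all the VT codes exceeds $n/2-10$.

This paper strengthens the main theorem of \cite{noz2} by showing that, for the edit distances, a single term of the identity dominates.
For SC codes with local and sensitive congruences (Definition~\ref{def:sens}), every other term is smaller by a factor $2\exp(-ci)$ at each distance $i\le cn$.
Here $c>0$ is a small constant, which we do not optimize.
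For the VT codes, we complete this to an asymptotic formula that starts at distance two.
As a by-product, the two list sizes of \cite{bcwy} are asymptotic to $n/8$ and $n/2$ for every VT code.

The proofs borrow three ideas.
Two disjoint cheap alignments force a word to resemble a shift of itself; this underlies synchronization strings \cite{hs} and the self-edit distance \cite{ckw}.
Our double counting of local modifications is modeled on Kesten's pattern theorem \cite{kes}.
At small distances we count well-separated edits, as in \cite{ck}.

Section~\ref{sec:def} fixes the terminology.
Section~\ref{sec:sc} states and proves the bound for the SC codes.
Section~\ref{sec:vt} treats the VT codes and gives numerical values, and Section~\ref{sec:conc} lists what remains open.

\section{Definitions and Notations}\label{sec:def}

\subsection{Notations}
Let $\intg{a,b}:=\{j\in\mathbb{Z}\mid a\le j\le b\}$ and $\intg{r}:=\intg{0,r-1}$.
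We write $\mathbb{I}\{\cdot\}$ for the indicator function and $\log$ for the natural logarithm.
For real $z$, put $e(z):=\exp(2\pi\mathrm{i}z)$, $z_+:=\max\{z,0\}$, and $\sinc z:=\sin(\pi z)/(\pi z)$, with $\sinc0=1$.
The distance from $z$ to the nearest integer is $\|z\|$.

\subsection{Number-Theoretic Codes}
\begin{definition}[{\cite{noz1}}]
Given maps $\rho_l:\intg{r}^n\to\mathbb{Z}$, moduli $m_l$, and residues $a_l$ for $l\in\intg{1,s}$, the SC code is
\[
C:=\{\x\in\intg{r}^n\mid \rho_l(\x)\equiv a_l \!\!\pmod{m_l}\text{ for all }l\}.
\]
\end{definition}
Put $M:=m_1\cdots m_s$.
For $\vect{k}\in\intg{m_1}\times\cdots\times\intg{m_s}$, put $\varphi_{\vect{k}}:=\sum_l k_l\rho_l/m_l$.

\begin{definition}\label{def:sens}
A map $\varphi:\intg{r}^n\to\mathbb{R}$ is \emph{$w$-local} if it is a sum of functions, each depending on at most $w$ consecutive coordinates.
For $0<\sigma\le1/2$, a position $p$ is \emph{sensitive} if $\|\varphi(\x)-\varphi(\x')\|\ge\sigma$ for some $\x,\x'$ that differ only at $p$.
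The map is \emph{$\sigma$-sensitive} if at least $\sigma n$ positions are sensitive.
An SC code is a \emph{$(w,\sigma)$-code} if $\varphi_{\vect{k}}$ is $w$-local and $\sigma$-sensitive for every $\vect{k}\ne\vect{0}$.
\end{definition}

With $\omega(\x):=\sum_p px_p$, the Levenshtein code \cite{lev} is
\[
\mathrm{LC}_a(n,m):=\{\x\in\{0,1\}^n\mid\omega(\x)\equiv a\!\!\pmod m\}.
\]
The VT code is $\mathrm{VT}_a(n):=\mathrm{LC}_a(n,n+1)$.

\subsection{Distance and Distance Enumerator}
An \emph{alignment} of words $\x,\y$ of lengths $n,n'$ is a lattice path from $(0,0)$ to $(n,n')$.
It enters a vertex $(p,q)$ by a deletion from $(p-1,q)$, by an insertion from $(p,q-1)$, or from $(p-1,q-1)$.
The last kind of step is a match if $x_p=y_q$, and a substitution otherwise.
Steps other than matches are \emph{edits}, and the cost of a path is its number of edits.
The vertex $(p,q)$ lies in \emph{column} $p$ and on \emph{diagonal} $q-p$.
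A path costs at least the absolute difference between its first and last diagonals.

The Levenshtein distance $\dL$ is the least cost of an alignment.
The insdel distance $\dI$ is defined likewise, with substitutions forbidden.
Neither changes when the same symbol is prepended, or appended, to both words.
The Hamming distance is $\dH$.
Since $\dI$ is even on words of equal length, we always take the distance $i$ to be even when $\dist=\dI$.

The distance enumerator of $C$ is $\sum_iD_i(C)z^i$, where
\[
D_i(C):=|\{(\x,\y)\in C^2\mid\dist(\x,\y)=i\}|.
\]
Put $N_i:=D_i(\intg{r}^n)$ and $\Sp_i(\y):=\{\x\in\intg{r}^n\mid\dist(\x,\y)=i\}$.
A random code containing each word independently with probability $1/M$ has $N_i/M^2$ pairs at distance $i\ge1$ on average.

\section{Edit Distance Enumerators for SC Codes}\label{sec:sc}

\subsection{Main Result and Corollary}
With its auxiliary variables set to $1$, the identity of \cite[Thm.~1]{noz2} states that
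\begin{align}
D_i(C)&=\frac1{M^2}\sum_{\vect{j},\vect{k}}e\Bigl(-\sum_l\frac{a_l(j_l+k_l)}{m_l}\Bigr)E_i(\vect{j},\vect{k}),\label{eq:id}\\
E_i(\vect{j},\vect{k})&:=\sum_{\y\in\intg{r}^n}\sum_{\x\in\Sp_i(\y)}e\bigl(\varphi_{\vect{j}}(\x)+\varphi_{\vect{k}}(\y)\bigr).\notag
\end{align}
Clearly $E_i(\vect{0},\vect{0})=N_i$.
Our main result bounds all the other terms.

\begin{theorem}\label{thm:main}
Let $\dist\in\{\dI,\dL\}$.
For all $r\ge2$, $w\ge1$, and $0<\sigma\le1/2$, there is $c=c(r,w,\sigma)>0$ such that the following holds whenever $i\le cn$.
Every $w$-local $\sigma$-sensitive map $\varphi$ on $\intg{r}^n$ satisfies
\begin{equation}\label{eq:main}
\sum_{\y\in\intg{r}^n}\Bigl|\sum_{\x\in\Sp_i(\y)}e(\varphi(\x))\Bigr|\le2\exp(-ci)N_i.
\end{equation}
Consequently, for every $(w,\sigma)$-code $C$, we have $|E_i(\vect{j},\vect{k})|\le2\exp(-ci)N_i$ for $(\vect{j},\vect{k})\ne(\vect{0},\vect{0})$, and
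\begin{equation}\label{eq:code}
\bigl|D_i(C)-N_i/M^2\bigr|\le2\exp(-ci)N_i.
\end{equation}
\end{theorem}

Remark~\ref{rem:sharp} shows that the decay in \eqref{eq:main} cannot be faster than exponential in $i$.

\begin{corollary}\label{cor:fam}
Fix $r\ge2$ and $s,K\ge1$, and let $\dist\in\{\dI,\dL\}$.
Let $C$ be defined, with arbitrary residues, by one of the following:
\begin{enumerate}
\item the sums $\sum_p\binom plx_p$ modulo $m_l\le Kn^l$, for $l\in\intg{s}$;
\item the sums $\sum_{p<n}p\,\mathbb{I}\{x_p>x_{p+1}\}$ modulo $n$ and $\sum_px_p$ modulo $r$.
\end{enumerate}
There are $\sigma,c,c'>0$, depending only on $r,s,K$, such that for large $n$ the code $C$ is a $(2,\sigma)$-code and
\[
D_i(C)=\bigl(1+O(\exp(-ci))\bigr)\frac{N_i}{M^2}
\]
for $c'\log n\le i\le cn$.
\end{corollary}
The first family contains the VT and shifted VT codes \cite{svt}.
The second consists of the Tenengolts codes \cite{ten}.

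\subsection{Proofs}
We will partition most of a typical sphere $\Sp_i(\y)$ into subcubes of dimension proportional to $i$, on which $e(\varphi)$ cancels.
Their coordinates are positions deleted by an optimal alignment.
The difficulty is that changing a deleted symbol may make a different alignment cheaper.

\subsubsection{Two Preliminary Lemmas}
\begin{lemma}\label{lem:count}
For $1\le i\le n/2$, we have $1\le|\Sp_i(\x)|\le(18rn/i)^i$.
For $i\ge2$, we have $N_i\le(5rn/i)^2N_{i-2}$.
\end{lemma}
\begin{IEEEproof}
Change $\x$, one position at a time, into the constant word of a least frequent symbol.
The distance from $\x$ ends at $n/2$ or more.
Each step changes $\dL$ by at most $1$ and $\dI$ by at most $2$, so the value $i$ is attained.
An alignment has at most $2n$ steps, and the kind and new symbol of an edit have at most $3r$ values.
Hence $|\Sp_i(\x)|\le\binom{2n}i(3r)^i\le(18rn/i)^i$.

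Fix an optimal alignment for each pair at distance $i$.
It has $t$ deletions, $t$ insertions, and $u=i-2t$ substitutions.
If $t\ge i/4$, remove a deleted symbol from $\x$ and an inserted symbol from $\y$, and append $0$ to both words.
There are at least $i^2/16$ choices.
Otherwise $u>i/2$, and we undo an ordered pair of substitutions, with $u(u-1)\ge i^2/8$ choices.
The new distance is at most $i-2$, and equals $i-2$ by the triangle inequality.
In each case, the new pair, two positions, and two symbols determine the old pair and the choice.
Thus $N_i\le(16+8)(rn/i)^2N_{i-2}$.
\end{IEEEproof}

Fix a set $P$ of positions.
An interval $I\subseteq\intg{1,n}$ of length $\ell$ is \emph{repetitive} for $\x$ if, with $h=\lceil0.95\ell\rceil$, there are $\alpha_1<\dots<\alpha_h$ and $\beta_1<\dots<\beta_h$ in $I\setminus P$ such that $\alpha_g\ne\beta_g$ and $x_{\alpha_g}=x_{\beta_g}$ for all $g$.
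The numbers $\max\{\alpha_g,\beta_g\}$ increase strictly, so a uniformly random $\x$ satisfies these equations with probability $r^{-h}$.
The binary entropy of $0.05$ is below $0.29$, and therefore
\begin{equation}\label{eq:rep}
\Pr[I\text{ is repetitive}]\le\tbinom{\ell}{h}^22^{-h}\le2^{-\ell/3}.
\end{equation}

\begin{lemma}\label{lem:two}
Let $\pi$ be any alignment of $\x,\y$ and let $\pi'$ be an optimal one.
Suppose they share no vertex in a nonempty interval $Q$ of columns.
Then there is an interval $I=\intg{p_1+1,p_2}\supseteq Q$ which is repetitive or satisfies $\kappa+|I\cap P|>|I|/40$.
Here $\kappa$ is the number of edits of $\pi$ ending in the columns $\intg{p_1,p_2}$.
\end{lemma}
\begin{IEEEproof}
Take the last common vertex before $Q$ and the first one after $Q$, in columns $p_1$ and $p_2$.
Between them $\pi$ costs at most $\kappa$, and so does $\pi'$ by optimality.
There $\pi$ matches at least $|I|-\kappa$ symbols of $\y$, and $\pi'$ matches all but at most $\kappa$ of these.
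The two partners in $\x$ of such a symbol have equal values.
Their positions differ, because the two subpaths share no step.
At least $|I|-2\kappa-2|I\cap P|$ of these pairs of positions avoid $P$, which proves the claim.
\end{IEEEproof}

\subsubsection{Switches}
Let $L\ge\max\{840,2w\}$ be a multiple of $6$, and let $p_0$ be a residue modulo $L$; both are chosen in Lemma~\ref{lem:reg}.
The \emph{cells} $B_p:=\intg{p-L/2,p+L/2-1}$, $p\equiv p_0\pmod L$, partition the integers.
Let $P$ consist of those $p$ with $B_p\subseteq\intg{0,n}$, and call them \emph{centers}.
The \emph{flanks} of a center $p$ are the column intervals $\intg{p-L/2+1,p-2}$ and $\intg{p+1,p+L/2-2}$.
Each has length at least $L/3$.

A center $p$ is \emph{good} for $\x$ if no repetitive interval of length at least $L/3$ intersects $B_p$.
This does not depend on the symbols at the centers.

The \emph{load} of a cell $B_p$ under an alignment $\pi$ is the number of edits ending in its columns, where one edit ending in column $p$ is disregarded if there is any.
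A center $p$ is \emph{quiet} for $\pi$ if every set $J$ of consecutive cells that contains $B_p$ has total load at most $|J|$.
We will use the following fact repeatedly.
\begin{quote}
(M) If $p$ is good for $\x$ and quiet for $\pi$, then every optimal alignment shares a vertex with $\pi$ in each flank of $p$.
\end{quote}
Indeed, otherwise Lemma~\ref{lem:two} gives an interval $I$ of length $\ell\ge L/3$ containing a flank.
The columns $\intg{p_1,p_2}$ meet at most $\ell/L+2\le7\ell/L$ cells.
By quietness, $\kappa+|I\cap P|\le21\ell/L\le\ell/40$.
So $I$ is repetitive, contrary to goodness.

We say that $\pi$ has \emph{type} $\tau\in\{0,1,2\}$ at a center $p$ if its part in the columns $B_p$ consists of $L/2-1$ matches, a central piece, and $L/2-1$ matches.
The central piece deletes $x_p$ if $\tau=0$, matches $x_p$ if $\tau=1$, and matches $x_p$ and then inserts a second copy of it if $\tau=2$.
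Thus it costs $|\tau-1|$ and produces $\tau$ copies of $x_p$ in $\y$.

A good center $p$ is \emph{free} for $(\x,\y)$ if there is an optimal alignment, called a \emph{witness}, which has a type at $p$ and for which $p$ is quiet.
By (M), two witnesses meet in both flanks, so they coincide on $B_p$.
Hence the type $\tau$ of a free center, and the location of the $\tau$ copies in $\y$, depend only on $(\x,\y)$.
The \emph{switch} at $p$ to $(b,\tau')\in\intg{r}\times\{0,1,2\}$ replaces $x_p$ by $b$, and replaces these copies by $\tau'$ copies of $b$.
Here $\y$ may have any length.

\begin{lemma}\label{lem:switch}
Let $p$ be free of type $\tau$ for $(\x,\y)$, and let the switch at $p$ to $(b,\tau')$ give $(\x',\y')$.
Then
\[
\dist(\x',\y')=\dist(\x,\y)+|\tau'-1|-|\tau-1|.
\]
The two pairs have the same free centers.
The center $p$ acquires type $\tau'$, and all other types are unchanged.
The switch at $p$ to $(x_p,\tau)$ restores $(\x,\y)$.
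\end{lemma}
\begin{IEEEproof}
Let $\pi$ be a witness for $p$.
Replace its central piece, and translate the remainder, to get an alignment $\tilde\pi$ of $\x',\y'$.
Goodness and loads are unchanged.
By (M), an optimal alignment of $\x',\y'$ meets $\tilde\pi$ in both flanks.
Before the first of these two vertices and after the second, $\tilde\pi$ aligns the same words as $\pi$ in the same way, so it is optimal there.
Between them, its cost $|\tau'-1|$ equals the change of diagonal, so it is optimal there too.
Thus $\tilde\pi$ is optimal and is a witness for $p$.
This proves the distance formula and the last assertion.

Let $p'\ne p$ be free for $(\x,\y)$, with witness $\pi'$.
By (M), $\pi'$ meets $\pi$ in both flanks of $p$, and both paths cost $|\tau-1|$ between the two vertices.
Replace this part of $\pi'$ by the corresponding part of $\tilde\pi$, and translate the remainder.
The result is optimal for $(\x',\y')$ by the distance formula.
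The new part contains all steps ending in column $p$ and contributes no load, so no load increases.
Hence $p'$ stays free and keeps its type.
The inverse switch gives the opposite inclusion.
\end{IEEEproof}

Now let $\varphi$ be $w$-local and $\sigma$-sensitive.
A center $p$ is \emph{active} for $\x$ if two choices of the symbol at $p$, with the rest of $\x$ fixed, give values of $\varphi$ whose difference $z$ has $\|z\|\ge\sigma$.
This depends only on the symbols $x_q$ with $0<|q-p|<w$.
These neighborhoods are disjoint and contain no center.
Put $\gamma:=\sigma r^{-2w}/4$.
Call $\x$ \emph{regular} if it has at least $2\gamma n/L$ good active centers.

\begin{lemma}\label{lem:reg}
There are $L$ and $c_1>0$, depending only on $r,w,\sigma$, such that for large $n$ and a suitable $p_0$, at most $\exp(-c_1n)r^n$ words are not regular.
\end{lemma}
\begin{IEEEproof}
Choose $L$ so large that $1+10\cdot2^{-L/18}\le2^{\gamma/168}$.
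Choose $p_0$ so that at least $\sigma n/L-2$ centers are sensitive.
For a random $\x$, these are active independently, each with probability at least $r^{-2w}$.
By the Chernoff bound, at least $3\gamma n/L$ are active, except with probability exponentially small in $n$.

Suppose more than $\gamma n/L$ centers are not good.
Among the repetitive intervals of length at least $L/3$, take a minimal subfamily with the same union.
A member of length $\ell$ meets at most $7\ell/L$ cells, so the total length is at least $\gamma n/7$.
By minimality, the subfamily splits into two families of disjoint intervals, and one has total length at least $\gamma n/14$.
Disjoint intervals are repetitive independently.
Write $2^{-\ell/3}=2^{-\ell/6}2^{-\ell/6}$ in \eqref{eq:rep} and sum over all such families.
This bounds the probability by
\[
2^{-\gamma n/84}\Bigl(1+\sum_{\ell\ge L/3}2^{-\ell/6}\Bigr)^n\le2^{-\gamma n/168}.
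\]
The two estimates prove the lemma.
\end{IEEEproof}

\subsubsection{Proof of Theorem \ref{thm:main}}
For bounded $i$, \eqref{eq:main} is trivial once $c$ is small.
So we may assume that $i$ and $n$ are large, and that $3i\le\gamma n/L$.
Put
\[
k:=\lfloor\gamma^2i/(7200r^2L^2)\rfloor\ge1.
\]
Let $F(\x,\y)$ be the set of free active centers of type $0$.
Let $\mathcal{B}$ be the set of pairs of words of length $n$ at distance $i$ with $\x$ regular and $|F(\x,\y)|\le k$.
We first show that $\mathcal{B}$ is small.

Take a pair in $\mathcal{B}$ and an optimal alignment.
The cells of the centers that are not quiet are covered by sets $J$ of consecutive cells with load greater than $|J|$.
A minimal such cover uses each cell at most twice, so at most $2i$ centers are not quiet.
Edits end in at most $i$ cells.
Hence at least $2\gamma n/L-3i\ge\gamma n/L$ active centers are free of type $1$.

Choose disjoint $k$-sets $T,U$ of these centers; there are at least $(\gamma n/(2kL))^{2k}$ choices.
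Keeping $\x$ fixed and working from left to right, switch $T$ to type $0$ and $U$ to type $2$.
By Lemma~\ref{lem:switch}, we obtain a pair $(\x,\y')$ of words of length $n$ at distance $i+2k$, and $(\x,\y',T,U)$ determines $\y$.
Moreover, $T\subseteq F(\x,\y')$ and $|F(\x,\y')|\le2k$.
By (M), an optimal alignment of $\x,\y'$ has an edit in the cell of each free center of type $2$.
So there are at most $i+2k\le3i$ such centers.
Therefore a given $(\x,\y')$ arises at most $4^k\binom{3i}k\le(36i/k)^k$ times.
Lemma~\ref{lem:count} gives $N_{i+2k}\le(5rn/i)^{2k}N_i$, and thus
\begin{align*}
\frac{|\mathcal{B}|}{N_i}
&\le\Bigl(\frac{2kL}{\gamma n}\Bigr)^{2k}\Bigl(\frac{36i}k\Bigr)^k\Bigl(\frac{5rn}i\Bigr)^{2k}\\
&=\Bigl(\frac{3600r^2L^2k}{\gamma^2i}\Bigr)^k\le2^{-k}.
\end{align*}
By Lemmas~\ref{lem:count} and \ref{lem:reg}, the number of pairs at distance $i$ with $\x$ not regular is at most
\[
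\exp(-c_1n)r^n(18rn/i)^i\le\exp(-c_1n/2)N_i,
\]
provided that $i/n$ is small enough.

Now fix $\y$.
A switch at $p\in F(\x,\y)$ to $(b,0)$ changes only $x_p$.
It preserves the distance and the set $F$, by Lemma~\ref{lem:switch} and because activity ignores the symbols at the centers.
Hence $\Sp_i(\y)$ is partitioned into the subcubes
\[
\{\x'\mid x'_p=x_p\text{ for all }p\notin F(\x,\y)\}.
\]
No local summand of $\varphi$ involves two centers.
So the mean of $e(\varphi)$ over a subcube is, up to a phase, a product of $|F|$ means of $r$ complex numbers of modulus one.
By activity, each of these means has modulus at most
\[
\theta:=(r-2+2\cos\pi\sigma)/r<1.
\]
We use this bound when $|F|>k$, and the trivial bound otherwise.
The left side of \eqref{eq:main} is then at most
\[
\bigl(\theta^k+2^{-k}+\exp(-c_1n/2)\bigr)N_i,
\]
which proves \eqref{eq:main} for small $c$.

If $\vect{j}\ne\vect{0}$, then \eqref{eq:main} with $\varphi=\varphi_{\vect{j}}$ bounds $E_i(\vect{j},\vect{k})$.
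If $\vect{k}\ne\vect{0}$, exchange $\x$ and $\y$.
Finally, \eqref{eq:code} follows from \eqref{eq:id}.
\hfill\IEEEQED

\subsubsection{Proof of Corollary \ref{cor:fam}}
Locality is clear.
Let $\vect{k}\ne\vect{0}$.
Changing position $p<n$ of the zero word to $1$ changes $\varphi_{\vect{k}}$ by a polynomial $g(p)=\sum_{j\le l}\theta_j\binom pj$.
Its degree $l$ is bounded, and $\|\theta_l\|\ge1/(Kn^l)$, where we take $K=r$ in the second family.
The case $l=0$ is immediate.

For $l\ge1$, start from $h_1=\dots=h_l=1$.
Double one $h_j$ at a time, keeping $h_j\le n/(2l)$, until $\|\theta_lh_1\cdots h_l\|\ge1/4$ or no doubling is possible.
Each step doubles this norm, so it ends at a value of at least $\eta:=1/(K(4l)^l)$.
The iterated difference of $g$ with steps $h_1,\dots,h_l$ equals $\theta_lh_1\cdots h_l$.
Hence, for each $1\le p<n/2$, one of the $2^l$ points $p+\sum_{j\in J}h_j$, $J\subseteq\intg{1,l}$, has $\|g\|\ge2^{-l}\eta$.
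This gives at least $2^{-l}(n/2-1)$ distinct positions, which proves sensitivity.
Since $M=n^{O(1)}$, the formula follows from \eqref{eq:code} after halving $c$.
\hfill\IEEEQED

\section{Distance Enumerators for VT Codes}\label{sec:vt}
Corollary~\ref{cor:fam} omits the distances below $c'\log n$.
This section fills that gap for the VT and Levenshtein codes.
The argument also covers the Hamming distance.

\subsection{Results}
Let $\mathcal{T}_i$ be the set of pairs $(t,u)$ of non-negative integers with $2t+u=i$, restricted to $t=0$ for $\dH$ and to $u=0$ for $\dI$.
Put $W_{t,u}:=1/(2^t\,t!^2\,u!)$.
For $2t+u\ge3$, define
\[
G_{t,u}(\mu):=\sum_{j\in\mathbb{Z}}\sinc(j/\mu)^{2t}\sinc(2j/\mu)^u.
\]
Set $G_{1,0}(\mu):=0$ and $G_{0,2}(\mu):=\mu(2-\mu)_+/2$.
Finally, put
\[
R_i(\mu):=\frac{\sum_{(t,u)\in\mathcal{T}_i}W_{t,u}G_{t,u}(\mu)}{\sum_{(t,u)\in\mathcal{T}_i}W_{t,u}}.
\]

\begin{theorem}\label{thm:vt}
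For every $K>1$, there is $c>0$ with the following property.
Let $n+1\le m\le Kn$.
Let $2\le i\le cn$ if $\dist\in\{\dI,\dL\}$, and $2\le i\le n-\log^2n$ if $\dist=\dH$.
Then, uniformly in $a,m,i$,
\begin{equation}\label{eq:vt}
D_i(\mathrm{LC}_a(n,m))=\frac{N_i}{m^2}\Bigl(R_i(m/n)+O(n^{-1/3})\Bigr).
\end{equation}
If also $i\le\log^2n$, then
\begin{equation}\label{eq:N}
N_i=\bigl(1+O(n^{-1/3})\bigr)2^nn^i\sum_{(t,u)\in\mathcal{T}_i}W_{t,u}.
\end{equation}
\end{theorem}
For $\dI$ and fixed $i$, the leading term of \eqref{eq:N} is known \cite[Thm.~1]{ck}.

Following \cite{bcwy}, draw a codeword uniformly, and then draw uniformly one of its distinct supersequences of length $n+2$.
Let $\bar L_{\rm ins}$ be the expected number of other codewords that are subsequences of this word.
Define $\bar L_{\rm del}$ in the same way, by drawing a subsequence of length $n-2$ and counting the other codewords that contain it.

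\begin{corollary}\label{cor:vt}
For every $a$, and every $i\ge3$ in the range of Theorem~\ref{thm:vt} with $K=2$,
\[
D_i(\mathrm{VT}_a(n))=\bigl(1+O(n^{-1/3})\bigr)\frac{N_i}{(n+1)^2}.
\]
For $i=2$, the leading $1$ is replaced by $1/2$ for $\dH$, by $0$ for $\dI$, and by $1/4$ for $\dL$.
Moreover, every VT code satisfies
\[
\bar L_{\rm ins}=n/8+O(n^{2/3}),\qquad\bar L_{\rm del}=n/2+O(n^{2/3}).
\]
\end{corollary}
Thus the ratio of the two list sizes, for which \cite{bcwy} gave a lower bound of about two on average, tends to four.

\subsection{Properties}
In this subsection, $n$ is large, $2\le i\le\log^2n$, and $\mu:=m/n$.
The symbol $\tO$ hides a fixed power of $\log n$, uniformly in $i$.
The lemmas are proved in the Appendix.

Put $\varepsilon_p:=1-2x_p$.
Call $\x\in\{0,1\}^n$ \emph{typical} if the following hold, with errors at most $\sqrt n\log^2n$ in T2 and T3.
\begin{itemize}
\item[T1)] With $P=\emptyset$, no interval of length at least $\log^4n$ is repetitive.
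\item[T2)] For every $\ell$, each of $00,01,10,11$ occurs $\ell/4$ times in the prefix of length $\ell$.
\item[T3)] For every integer $h\ne0$, there are $(2n-|h|)_+/4$ ordered pairs $p\ne p'$ with $\varepsilon_pp+\varepsilon_{p'}p'=h$.
\end{itemize}

\begin{lemma}\label{lem:typ}
The fraction of words that are not typical is at most $\exp(-\Omega(\log^4n))$.
\end{lemma}

Consider a list of edits applied to $\x$ from left to right.
The position $p\in\intg{1,n+1}$ of an edit is the index of the first unread symbol.
A substitution flips $x_p$ and a deletion removes it.
An insertion writes $1-x_p$, or a specified bit if $p=n+1$.
An edit is \emph{isolated} if its position is more than $\Lambda:=\lceil\log^5n\rceil$ away from $0$, from $n+1$, and from the positions of the other edits.

The list is a \emph{script} if every isolated deletion lies in $\mathcal{R}:=\{p<n\mid x_p\ne x_{p+1}\}$.
A script has \emph{shape} $(t,u)$ if it has $t$ deletions, $t$ insertions, and $u$ substitutions.
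It is \emph{separated} if all its edits are isolated.
It is \emph{neutral} if its output $\y$ satisfies $\omega(\y)\equiv\omega(\x)\pmod m$.

\begin{lemma}\label{lem:script}
Let $\x$ be typical.
Every word of $\Sp_i(\x)$ is the output of a script with shape in $\mathcal{T}_i$.
The separated scripts with shapes in $\mathcal{T}_i$ have distinct outputs, all in $\Sp_i(\x)$.
For $\dI$, each of these outputs has exactly one longest common subsequence and one shortest common supersequence with $\x$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\x$ be typical, $(t,u)\in\mathcal{T}_i$, and $V:=n^iW_{t,u}$.
\begin{enumerate}
\item There are $(1+\tO(n^{-1/2}))V$ separated scripts of shape $(t,u)$, and $\tO(V/n)$ other scripts of this shape.
\item If $i\ge3$, then $(G_{t,u}(\mu)+\tO(n^{-1/2}))V/m$ of the former and $\tO(Vn^{-3/2})$ of the latter are neutral.
\end{enumerate}
\end{lemma}

We also need an observation of Levenshtein \cite{lev}.
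\begin{quote}
(L) A binary word $\vect{v}$ of length $n-1$ has $n+1$ supersequences of length $n$, on which $\omega$ takes each value in $\intg{\omega(\vect{v}),\omega(\vect{v})+n}$ once.
\end{quote}
Indeed, an inserted $0$ adds the number of ones to its right.
An inserted $1$ adds one, plus the weight of $\vect{v}$, plus the number of zeros to its left.

\subsection{Proofs}
\subsubsection{Proof of Theorem \ref{thm:vt}}
Write $C=\mathrm{LC}_a(n,m)$.
By the sensitivity in Corollary~\ref{cor:fam}, there is $\theta=\theta(K)<1$ such that
\begin{equation}\label{eq:cos}
\frac1n\sum_{p=1}^n|\cos(\pi pj/m)|\le\theta\qquad(j\not\equiv0\bmod m).
\end{equation}
Expanding the indicator of $C$ in characters and using the AM--GM inequality gives $\bigl||C|-2^n/m\bigr|\le2^n\theta^n$.

First let $i\le\log^2n$.
Every sphere has size $\exp(O(\log^3n))$, so by Lemma~\ref{lem:typ} the atypical words contribute negligibly to \eqref{eq:vt} and \eqref{eq:N}.
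Sum the counts of Lemmas~\ref{lem:script} and \ref{lem:local} over the typical words to get \eqref{eq:N}.
For $i\ge3$, sum them over the typical codewords to get \eqref{eq:vt}.

For $i=2$, (L) shows that distinct codewords share no subsequence of length $n-1$.
Only pairs of substitutions remain, and these are neutral exactly when $\varepsilon_pp+\varepsilon_{p'}p'=\pm m$.
By T3, the number of unordered such pairs is $(2n-m)_+/4+\tO(\sqrt n)$.
The main term equals $n^2W_{0,2}G_{0,2}(\mu)/m$, as required.

Now let $i>\log^2n$.
For $|z|\ge1/K$, the value $|\sinc z|$ is at most $1/|z|$ and is bounded away from $1$.
Hence $|R_i(\mu)-1|\le\exp(-\Omega(i))$.
For the edit distances, \eqref{eq:vt} now follows from Corollary~\ref{cor:fam}.

For $\dH$, we have $N_i=2^n\binom ni$.
As in \cite[Cor.~1]{noz2}, $E_i(j,k)$ is the coefficient of $z^i$ in
\[
\prod_{p=1}^n\Bigl(1+e\bigl(\tfrac{p(j+k)}m\bigr)+z\,e\bigl(\tfrac{pj}m\bigr)+z\,e\bigl(\tfrac{pk}m\bigr)\Bigr).
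\]
Its modulus is at most
\[
2^n\sum_{|J|=i}\,\prod_{p\in J}\bigl|\cos\tfrac{\pi p(j-k)}m\bigr|\prod_{p\notin J}\bigl|\cos\tfrac{\pi p(j+k)}m\bigr|.
\]
By \eqref{eq:cos} and Maclaurin's inequality, this is at most $\theta^iN_i$ if $j\not\equiv k$, and at most $\theta^{n-i}N_i$ if $j\not\equiv-k$.
The only nontrivial term left is $j=k=m/2$, whose product is $2^n(1-z^2)^{\lfloor n/2\rfloor}(1-z)^{n\bmod2}$.
Its coefficient has modulus at most $2^n\binom{\lfloor n/2\rfloor}{\lfloor i/2\rfloor}\le2^n\bigl(n\binom ni\bigr)^{1/2}$.
So every nontrivial term is $O(n^{-3}N_i)$, and \eqref{eq:id} gives \eqref{eq:vt}.
\hfill\IEEEQED

\subsubsection{Proof of Corollary \ref{cor:vt}}
For $\mu=1+1/n$ and $j\ne0$, we have $|\sinc(j/\mu)|\le\min\{1/n,1/|j|\}$.
Hence $G_{t,u}(\mu)=1+O(1/n)$ whenever $2t+u\ge3$.
Also $G_{0,2}(\mu)=1/2+O(n^{-2})$ and $W_{0,2}=W_{1,0}$.
This proves the statements on $D_i$.

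Two words at insdel distance $i$ have at most $2^i$ longest common subsequences, and at most $2^i$ shortest common supersequences.
This follows by induction: strip the common prefix, and branch on which of the two first symbols is unmatched.

Fix a typical codeword $\x$.
Count the pairs consisting of another codeword $\y$ and a common subsequence of $\x,\y$ of length $n-2$.
By (L), such a $\y$ has $\dI(\x,\y)=4$.
By Lemmas~\ref{lem:script} and \ref{lem:local} and the bound $2^4$, there are $(1+\tO(n^{-1/2}))n^3/16$ pairs.
The same holds for common supersequences of length $n+2$.

The word $\x$ has $n^2/2+O(n)$ such supersequences \cite[Eq.~(3)]{ck}.
A word with $b$ runs has between $\binom{b-1}2$ and $\binom{b+1}2$ subsequences of length $n-2$ \cite{lev}, and T2 gives $b=n/2+\tO(\sqrt n)$.
Dividing gives $n/8+\tO(\sqrt n)$ and $n/2+\tO(\sqrt n)$, respectively.
All lists have size $O(n^2)$, so the atypical codewords are negligible.
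\hfill\IEEEQED

\subsection{Numerical Example}
Table~\ref{tab} evaluates Theorem~\ref{thm:vt} for the VT codes and for the single-edit correcting codes $\mathrm{LC}_a(n,2n)$.
For instance, a VT codeword has on average about $n/4$ codewords at Levenshtein distance two and $2n^2/3$ at distance three.
The codes with $m=2n$ have one third more pairs at insdel distance four than a random code.
Thus the random-code value can fail at a fixed distance even where $D_i$ does not vanish.

\begin{table}[t]
\centering
\caption{Limit of $m^2D_i(\mathrm{LC}_a(n,m))/N_i$ as $n\to\infty$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$m$ & distance & $i=2$ & $3$ & $4$ & $5$ & $6$\\\hline
 & $\dH$ & $1/2$ & $1$ & $1$ & $1$ & $1$\\
$n+1$ & $\dI$ & $0$ & -- & $1$ & -- & $1$\\
 & $\dL$ & $1/4$ & $1$ & $1$ & $1$ & $1$\\\hline
 & $\dH$ & $0$ & $1$ & $1$ & $1$ & $1$\\
$2n$ & $\dI$ & $0$ & -- & $4/3$ & -- & $17/15$\\
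 & $\dL$ & $0$ & $1$ & $18/17$ & $1$ & $124/123$\\\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:sharp}
Take $r=2$, $\dist=\dI$, and the $1$-local, $1/4$-sensitive map $\varphi=\omega/(2n)$.
Fix an even $i\ge2$, and draw a pair at distance $i$ uniformly.
By Lemmas~\ref{lem:typ}--\ref{lem:local} and \eqref{eq:shift} below, $(\omega(\x)-\omega(\y))/n$ converges in law to a sum of $i$ independent uniform variables on $[-1/2,1/2]$.
So the mean of $e(\varphi(\x)-\varphi(\y))$ tends to $(2/\pi)^i$.
The left side of \eqref{eq:main} is therefore at least $((2/\pi)^i-o(1))N_i$.
\end{remark}

\section{Conclusion and Future Works}\label{sec:conc}
For SC codes with local and sensitive congruences, we have bounded all the nontrivial terms of Nozaki's identity at edit distances up to $cn$.
For the VT codes, and the Levenshtein codes with $n<m=O(n)$, we have determined $m^2D_i/N_i$ up to $o(1)$ in that whole range.
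Our argument needs the edits to be sparse, and it says nothing about edit distances beyond $cn$.
Extending it to the typical distance between two random words remains open.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:typ}]
For T1, sum \eqref{eq:rep} over all intervals.
For T3, note that $g+g'=h\ne0$ has $(2n-|h|)_++O(1)$ solutions in nonzero integers of $\intg{-n,n}$ with $|g|\ne|g'|$.
Each is realized with probability $1/4$.
Thus the counts in T2 and T3 have the stated means up to $O(1)$.
Flipping one bit changes each count by $O(1)$.
The bounded differences inequality and a union bound over $O(n)$ counts finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:script}]
The Hamming case is immediate.
Call an alignment \emph{greedy} if it takes a match whenever one is available.
Since removing a common first symbol preserves the distance, a greedy optimal alignment exists.
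Its insertions at $p\le n$ write $1-x_p$.
If it deletes $x_p$ and then takes a match, then $x_{p+1}\ne x_p$.
So its edits form a script.

Conversely, a separated script defines a greedy alignment $\pi$ of cost $i$.
By Lemma~\ref{lem:two} and T1, every optimal alignment meets $\pi$ in every interval of at least $\log^4n$ columns.
In particular, they meet between any two consecutive edits of $\pi$.
This cuts the two words into $i$ pairs of pieces.
The two pieces of a pair differ by exactly one edit, so they are unequal, and $\pi$ is optimal.

For $\dI$, one piece of each pair is a subsequence of the other.
Hence every optimal alignment spells the same common subsequence as $\pi$, namely the concatenation of the shorter pieces.
It also spells the same common supersequence, the concatenation of the longer pieces.
Every longest common subsequence and every shortest common supersequence comes from an optimal alignment, so both are unique.

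Suppose two different separated scripts have the same output.
Their alignments are greedy, so where they first diverge, they make edits of different kinds.
They then follow different diagonals for at least $\Lambda-1$ columns.
This is impossible, because both are optimal and must meet there.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:local}]
\emph{Change of the checksum.}
Give an edit at $p\le n$ the sign $\varepsilon=\varepsilon_p$, and give an appended bit $b$ the sign $\varepsilon=2b-1$.
Apply the edits from right to left.
By T2, the current word has $(n-p)/2+\tO(\sqrt n)$ ones to the right of $p$.
A substitution changes $\omega$ by exactly $\varepsilon p$.
An insertion changes it by $n/2+\varepsilon p/2$, and a deletion by $-n/2+\varepsilon p/2$, each up to $\tO(\sqrt n)$.
Put $\xi:=\varepsilon p/n$ for a substitution and $\xi:=\varepsilon p/(2n)$ otherwise.
Then
\begin{equation}\label{eq:shift}
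\frac{\omega(\y)-\omega(\x)}n=\sum_{\text{edits}}\xi+\tO(n^{-1/2}).
\end{equation}

Suppose the positions are drawn independently and uniformly, from $\mathcal{R}$ for deletions and from $\intg{1,n}$ otherwise.
By T2, $|\mathcal{R}|=n/2+\tO(\sqrt n)$.
Also by T2, the distribution function of each $\xi$ is uniformly within $\tO(n^{-1/2})$ of that of a uniform variable, on $[-1,1]$ for a substitution and on $[-1/2,1/2]$ otherwise.
Such errors add under convolution, so the same approximation holds for sums of the $\xi$.
We also obtain the following.
\begin{quote}
(A) A single $\xi$, plus any variable independent of it, lies within $\tO(n^{-1/2})$ of $\mu\mathbb{Z}$ with probability $\tO(n^{-1/2})$.
\end{quote}

\emph{Scripts that are not separated.}
Among the edits and the ends $0,n+1$, link any two whose positions differ by at most $\Lambda$.
Let $i-g$ be the number of components that contain no end; then $g\ge1$.
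The number $b$ of non-isolated edits is at most $2g$, and they form $b-g$ such components.
So there are at most $O(\Lambda)^bn^{b-g}$ choices for the list of non-isolated edits.
This list determines the numbers $t_1,t_2,u_1$ of isolated deletions, insertions, and substitutions.
The number of choices for those is at most
\begin{equation}\label{eq:iso}
\frac{|\mathcal{R}|^{t_1}n^{t_2+u_1}}{t_1!\,t_2!\,u_1!}\le2V(2i/n)^b.
\end{equation}
Summing over $b$ gives at most $V(\Lambda^3/n)^g$ scripts for each $g$.
The total is $\tO(V/n)$, and the part with $g\ge2$ is $\tO(V/n^2)$.

If $g=1$ and $i\ge3$, there is an isolated edit.
By \eqref{eq:shift} and (A), only a fraction $\tO(n^{-1/2})$ of the position tuples counted by the numerator in \eqref{eq:iso} can give a neutral script.
Hence $\tO(Vn^{-3/2})$ scripts are neutral and not separated.

\emph{Separated scripts.}
Draw all $i$ positions independently as above.
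They are separated with probability $1-\tO(1/n)$, and each separated script arises from $t!^2u!$ of the $|\mathcal{R}|^tn^{t+u}$ outcomes.
This proves the first assertion.

Let $i\ge3$, and let $f_{t,u}$ be the density of the sum of the $i$ uniform variables approximating the $\xi$.
Poisson summation gives $G_{t,u}(\mu)=\mu\sum_{k\in\mathbb{Z}}f_{t,u}(k\mu)$, and $G_{t,u}(\mu)=O(1)$ by its definition.
So it suffices to show that the outcome is separated and neutral with probability
\begin{equation}\label{eq:goal}
\frac1n\Bigl(\sum_kf_{t,u}(k\mu)+\tO(n^{-1/2})\Bigr).
\end{equation}

\emph{Case $t\ge1$.}
Expose all the edits except one insertion, and let $Z$ be the sum of their $\xi$.
With probability $1-\tO(1/n)$ they are separated.
They then produce a word $\vect{v}$ of length $n-1$ with
\[
\omega(\vect{v})-\omega(\x)=nZ-n/2+\tO(\sqrt n).
\]
By (L), at most one supersequence $\y$ of $\vect{v}$ of length $n$ has $\omega(\y)\equiv\omega(\x)$.
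By Lemma~\ref{lem:script}, at most one position of the last insertion therefore gives a separated neutral script.
Apart from an event of probability $\tO(n^{-1/2})$, such a $\y$ exists exactly when $Z\in\mu\mathbb{Z}+[-1/2,1/2]$.
These intervals are disjoint and only $O(i)$ of them matter.
Hence $\y$ exists with probability $\sum_kf_{t,u}(k\mu)+\tO(n^{-1/2})$.

The word $\y$ arises by inserting $1-v_j$ before some $v_j$, or by appending a bit, in which case we put $j=n$.
Suppose $j$ is more than $2\Lambda$ away from the ends and from the exposed positions.
Then $v_j$ is the copy of some $x_p$ with $|p-j|\le i$, and the position $p$ completes a separated neutral script.
Otherwise, $Z\pm p'/(2n)$ lies within $\tO(n^{-1/2})$ of $\mu\mathbb{Z}$ for some sign and some end or exposed position $p'$.
Since $i-1\ge2$, the sum $Z$ has a term independent of $p'$ and of its other terms.
By (A) and a union bound over $p'$, this event has probability $\tO(n^{-1/2})$.
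The last position takes any given value with probability $1/n$, so \eqref{eq:goal} follows.

\emph{Case $t=0$.}
Now \eqref{eq:shift} has no error term.
Expose all the edits except two, with sum $Z$.
The last two positions must satisfy $\varepsilon_pp+\varepsilon_{p'}p'=h$ for one of the $O(1)$ integers $h=km-nZ$ with $|h|\le2n$.
There are always $O(n)$ solutions.

By (A), with probability $1-\tO(n^{-1/2})$ the exposed edits are separated and all these $h$ have $|h|>\Lambda$.
In that event only $O(i\Lambda)$ solutions violate separation.
Indeed, for each $h$, either position determines the other, and $|p-p'|\le\Lambda$ forces $p+p'=|h|$.
Since $f_{0,2}(z)=(2-|z|)_+/4$, T3 shows that the conditional probability of a separated neutral script is
\[
\frac1n\Bigl(\sum_kf_{0,2}(k\mu-Z)+\tO(n^{-1/2})\Bigr).
\]
As a function of $Z\in[-i,i]$, the sum is bounded and has total variation $O(i)$.
Its expectation is therefore $\sum_kf_{0,u}(k\mu)+\tO(n^{-1/2})$, which proves \eqref{eq:goal}.
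\end{IEEEproof}

\end{document}
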